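# The gain margin of the QR-factorization controller for column synchronization of rotation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QR-factorization controller of Thunberg, Markdahl and Gonçalves synchronizes $k\le d-1$ columns of matrices in $\mathsf{SO}(d)$, almost globally, on every quasi-strongly connected graph. We ask whether this remains true when the agents turn at $\kappa$ times the commanded angular velocity. Local exponential stability holds for every $\kappa>0$, but the almost global guarantee holds only for $\kappa=1$. For any other $\kappa>0$ and any $d$ and $k$, there is a strongly connected weighted graph on which an open set of initial points never synchronizes. For whole rotations ($k=d-1$), an unweighted directed cycle of explicit length is such a graph. Conversely, if one of the $n$ agents is a leader, almost global synchronization persists whenever $|\kappa-1|/(\kappa+1)<\sin(\pi/n)$. For whole rotations, the order $1/n$ of this margin cannot be improved.

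## 1 Introduction

This paper concerns $n$ agents that evolve on $\mathsf{SO}(d)$, interact over a directed graph, and are to agree on the first $k$ columns of their rotation matrices. The controller of Thunberg et al. (2017) achieves this from almost every initial point. Each agent stores a triangular matrix $R_i$, and the product of its $k$ columns with $R_i$ follows a linear consensus protocol. The two factors are of different kinds: one is moved by an actuator and the other is updated in software. The product obeys a linear equation because their rates match exactly. We ask how large a mismatch can be tolerated.

Without auxiliary variables, global behavior depends on the manifold and on the graph. The geodesic law converges almost globally on spheres of dimension at least two when the graph is undirected and connected (Markdahl et al. 2018). On the circle, directed rings have stable rotating states (Rogge & Aeyels 2004). Recently, Sidorenko & Thunberg (2026) constructed attracting rotations for a memoryless discrete-time law on the circle and the 2-sphere, over strongly connected graphs. Auxiliary variables that follow a linear protocol avoid such obstructions. This idea appears in Scardovi et al. (2007) and Sarlette & Sepulchre (2009), and the QR-factorization makes it work when only $k$ columns are measured. We know of no global result for the QR controller under a gain error.

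Linear networks can also be fragile: second-order consensus becomes unstable on long directed rings (Tegling et al. 2023). The phenomenon found here is different, since the linearization at synchronization is stable for every gain.

We show that, for all $d$ and $k$, every gain $\kappa\ne1$ destroys almost global synchronization on some strongly connected graph. For fixed $d$ and $\kappa\in[1/2,2]$, it takes $O(1/|\kappa-1|)$ agents. The mechanism is simple to describe. On a directed cycle, the nominal controller escapes from a twisted configuration through the interaction of an amplitude perturbation and an angle perturbation. With a gain error these travel at different speeds, and their interaction averages out. A similar averaging is known for counterpropagating waves (Knobloch & De Luca 1990). For graphs with a leader we also prove a positive margin of order $1/n$, which is sharp in order when $k=d-1$.

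## 2 Preliminaries

Let $1\le k\le d-1$, $p=d-k+1$ and $E=[I_k,0]^T\in\mathbb R^{d\times k}$. For $V\in\mathbb R^{d\times k}$, $\mathrm{low}(V)\in\mathbb R^{d\times k}$ is the strictly lower triangular part. The upper triangular part, diagonal included, is $\mathrm{up}(V)\in\mathbb R^{k\times k}$. We write $|\cdot|$ for Euclidean norms and $C$ for constants that may change from line to line.

The graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, and $j$ is a neighbor of $i$ if $a_{ij}>0$. Its Laplacian acts on tuples of vectors by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. A *leader* is an agent without neighbors. The cyclic shift is $(Sy)_j=y_{j+1}$.

**Assumption 1 (Connectivity).** There are $n\ge2$ nodes, and some node can be reached from all the others by directed paths.

Zero is then a simple eigenvalue of $L$. The smallest real part of the other eigenvalues is denoted by $g>0$.

**Assumption 2 (Dynamics).** Under the command $U_i\in\mathsf{so}(d)$, the rotation $Q_i\in\mathsf{SO}(d)$ satisfies
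$$\dot Q_i=\kappa\,Q_iU_i,$$
where the constant $\kappa>0$ is common to all agents and unknown to them.

We put
$$\delta=\frac{|\kappa-1|}{\kappa+1},\qquad \kappa_*=\min\{1,\kappa\}.$$

## 3 Problem formulation

Agent $i$ stores an upper triangular $R_i\in\mathbb R^{k\times k}$ with positive diagonal. The tuples $(Q_iE,R_i)_{i=1}^n$ form a manifold $\mathcal D_{QR}(k)$. A point of this manifold is *synchronized* if its $n$ pairs are equal.

A closed loop is *almost globally synchronizing* if, from almost every initial point, the solution exists in $\mathcal D_{QR}(k)$ for all $t\ge0$ and converges to a synchronized point. It *fails on an open set* if there is a nonempty open set of initial points whose solutions exist for all $t\ge0$ and satisfy
$$\inf_{t\ge0}\max_{i,j}|Q_i(t)E-Q_j(t)E|>0.$$

**Problem 1.** For which $\kappa$ is the QR controller almost globally synchronizing on all graphs satisfying Assumption 1? How does the answer change if the graphs have $n$ nodes and a leader?

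## 4 The control algorithm

The controller is that of Thunberg et al. (2017), unchanged.

> **Algorithm 1.** For all $i$,
> $$V_i=\sum_ja_{ij}\big(Q_i^TQ_jE\,R_jR_i^{-1}-E\big),$$
> $$U_i=[\mathrm{low}(V_i),0]-[\mathrm{low}(V_i),0]^T,\qquad \dot R_i=\mathrm{up}\big((V_i-U_iE)R_i\big).$$

The pairs $(Q_iE,R_i)$ obey closed equations for every $\kappa$. We use two results of Thunberg et al. (2017), both for $\kappa=1$. The matrices $Z_i=Q_iER_i$ satisfy $\dot Z=-LZ$, and the closed loop is almost globally synchronizing under Assumption 1.

For general $\kappa$, the following system takes the place of the linear protocol.

**Dynamical system 1.** Let $B\in\mathbb R^{n\times n}$ have nonnegative off-diagonal entries, and let $f$ be piecewise continuous. For $y_i\in\mathbb R^p\setminus\{0\}$,
$$\dot y_i=D(y_i)\big((By)_i+f_i(t)\big),\qquad D(y)=\kappa I+(1-\kappa)\frac{yy^T}{|y|^2}.\tag{1}$$

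We call $B$ *trapping* if there are a point $y^0$, a number $\eta_0>0$ and a compact set $\mathcal K\subset(\mathbb R^p\setminus\{0\})^n$ with two properties:

- At no point of $\mathcal K$ do all the directions $y_i/|y_i|$ agree.
- Solutions of (1) stay in $\mathcal K$ whenever $|y(0)-y^0|$, $\sup|f|$ and $\int|f|\,dt$ are at most $\eta_0$.

## 5 Convergence results for Algorithm 1

Assumptions 1 and 2 hold throughout. The first proposition is the main result.

**Proposition 1.** *Let $1\le k\le d-1$. Algorithm 1 is almost globally synchronizing on every graph satisfying Assumption 1 if and only if $\kappa=1$. For every $\kappa\ne1$ it fails on an open set for some strongly connected weighted graph. If moreover $\kappa\in[1/2,2]$, this graph can be chosen with at most $C_d/|\kappa-1|$ nodes, where $C_d$ depends only on $d$.*

**Proposition 2.** *Let $k=d-1$. On the unweighted directed cycle with $n\ge5$ nodes, Algorithm 1 fails on an open set whenever*
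$$\delta>\delta_n:=\frac{\sqrt{\sin(\pi/n)\sin(3\pi/n)}}{\cos(\pi/n)}\sim\frac{\sqrt3\,\pi}{n}.$$

**Proposition 3.**

1. *Let $1\le k\le d-1$ and suppose the graph has a leader. Algorithm 1 is almost globally synchronizing if $\delta<\sin(\pi/n)$. If the weights between the other agents are symmetric, this holds for every $\kappa>0$.*
2. *There is an absolute constant $C$ with the following property. If $k=d-1$, $\kappa\in[1/2,2]$ and $\delta\ge C/n$, then Algorithm 1 fails on an open set for some weighted graph with $n$ nodes and a leader. The $R_i$ and their inverses stay bounded along these solutions.*

We first give two lemmas that reduce the closed loop to Dynamical system 1. We then prove Propositions 2, 1 and 3, in that order.

Let $Q_i'$ consist of the first $k-1$ columns of $Q_i$, let $R_i'$ be the leading $(k-1)\times(k-1)$ block of $R_i$, and let $Z_i'=Q_i'R_i'$. By triangularity, the primed variables obey the closed loop for $k-1$ columns.

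Let the columns of $N_i\in\mathbb R^{d\times p}$ be an orthonormal basis of $(\mathrm{im}\,Q_i')^\perp$, transported by $\dot N_i=-Q_i'\dot Q_i'^TN_i$. Then $N_i^T\dot N_i=0$, and $N_i$ is unique up to a constant orthogonal right factor. Write the last column of $Z_i$ as
$$Z_i'x_i+N_iy_i,\qquad x_i\in\mathbb R^{k-1},\quad y_i\in\mathbb R^p\setminus\{0\}.$$
The $k$th column of $Q_i$ is then $q_i=N_iy_i/|y_i|$. For $k=1$, the primed variables and $x$ are absent and we take $N_i=I$.

**Lemma 1.**

1. *Let $0<\sigma<\kappa_*g$. A solution starting within a small distance $\eta$ of a given synchronized point converges to a synchronized point, with error at most $C\eta e^{-\sigma t}$.*
2. *With $w_i=\sum_ja_{ij}\big(N_jy_j-N_iy_i+Z_j'(x_j-x_i)\big)$,*
$$\dot y_i=D(y_i)N_i^Tw_i,\qquad R_i'\dot x_i=Q_i'^Tw_i+\sum_ja_{ij}(Z_j'R_i'^{-1})^TN_iy_i.\tag{2}$$
3. *If the primed variables converge to a synchronized point with error at most $C\eta e^{-\sigma t}$, the $N_i$ can be chosen so that*
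$$\dot y_i=D(y_i)\big(-(Ly)_i+f_i\big),\quad \dot x=-Lx+h,\quad |f|+|h|\le C\eta e^{-\sigma t}(|y|+|Lx|).\tag{3}$$

*Proof.* *(1)* Use the same chart for every agent. For $\kappa=1$ the linearization at a synchronized point is $-L$, because $\dot Z=-LZ$. For general $\kappa$ it is therefore $-\kappa L$ on the $Q$-variables and $-L$ on the $R$-variables. Its kernel is the tangent space of the manifold of synchronized points, zero is semisimple, and the other eigenvalues have real part at most $-\kappa_*g$. The claim is then the standard stability theorem for manifolds of equilibria (Aulbach 1984).

*(2)* Let $r_i=|y_i|$. The last columns of $R_i$ and $R_i^{-1}$ are $(R_i'x_i,r_i)$ and $(-x_i,1)/r_i$. Since $Q_iV_i=\sum_ja_{ij}(Z_j-Z_i)R_i^{-1}$, the last column of $Q_iV_i$ is $w_i/r_i$. Hence
$$\dot r_i=q_i^Tw_i,\qquad r_iN_i^T\dot q_i=\kappa N_i^T(I-q_iq_i^T)w_i.$$
Differentiating $y_i=r_iN_i^Tq_i$ and using $\dot N_i^Tq_i=0$ gives the first equation.

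Next, $\dot R_i=T_iR_i$ with $T_i$ upper triangular and $(T_i)_{ak}=(V_i)_{ak}+(V_i)_{ka}$ for $a<k$. Thus $(R_i'\dot x_i)_a=r_i(T_i)_{ak}$, which is the second equation.

*(3)* We have $\dot N_i=O(\eta e^{-\sigma t})$. Choose the constant factors so that the $N_i$ have a common limit. Then $N_i^TN_j-I$, $N_i^TZ_j'$ and $R_i'^{-1}Q_i'^TZ_j'-I$ are all $O(\eta e^{-\sigma t})$. Insert this in (2). ∎

**Lemma 2.**

1. *Suppose $B$ is trapping and equals $\Gamma I-L$ after a positive diagonal similarity, where*
$$0\le\Gamma<(1+\kappa_*)g.\tag{4}$$
*Then Algorithm 1 fails on an open set for the graph with Laplacian $L$.*
2. *Suppose that (1), with $f=0$, has an $s$-dimensional manifold of initial points of $T$-periodic solutions. Suppose that along one of these solutions the directions never all agree, and that $np-s$ of its Floquet multipliers lie in the open unit disc. Then $B$ is trapping.*

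*Proof.* *(1)* Since $D$ is invariant under scaling, we may assume $B=\Gamma I-L$. Choose $0<\sigma<\kappa_*g$ and $0\le g'<g$ with $g'\le\Gamma<\sigma+g'$.

Take a point whose primed variables are synchronized and at which $x=0$ and $y=y^0$. For all initial points within a small distance $\eta$ of it, Lemma 1 gives (3), with $|x(0)|+|y(0)-y^0|\le C\eta$. Because $D(y)y=y$, the function $\hat y=e^{\Gamma t}y$ solves (1) with forcing $e^{\Gamma t}f$.

As long as $\hat y$ is within distance 1 of $\mathcal K$, we have $|y|\le Ce^{-\Gamma t}$. The bound $\|Le^{-Lt}\|\le Ce^{-g't}$ and Grönwall's inequality then give $|Lx|\le Ce^{-g't}$. Consequently
$$e^{\Gamma t}|f|\le C\eta\, e^{-(\sigma+g'-\Gamma)t}.$$
For small $\eta$ the trapping property applies, so $\hat y$ stays in $\mathcal K$ forever. The $N_i$ differ by $O(\eta)$, so the $q_i$ stay away from agreement.

*(2)* Near the initial point of the given solution, choose coordinates $(a,b)$ in which the manifold is $b=0$. The period map fixes the manifold pointwise. In a suitable norm it therefore satisfies $|b^+|\le\vartheta|b|$ and $|a^+-a|\le C|b|$, with $\vartheta<1$. It does not increase $|a|+C|b|/(1-\vartheta)$. The forcing adds at most a constant times the integral of $|f|$ over the period. So the forced solution stays arbitrarily close to the periodic one if $\eta_0$ is small. ∎

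The periodic solutions we need are built from waves. Let $m\ge5$ and $\phi=2\pi/m$. Let $J$ act as a quarter turn on a plane $\Pi\subset\mathbb R^p$ and as zero on $\Pi^\perp$. A *wave* is an $m$-tuple
$$y_j(t)=e^{(j\phi+\kappa t)J}\zeta,\qquad j\in\mathbb Z_m,\quad \zeta\in\Pi\setminus\{0\}.$$
It has mean zero and period $2\pi/\kappa$. Waves correspond to pairs $(\zeta,J\zeta)$ of orthogonal nonzero vectors of equal length, so they form a manifold of dimension $2p-2$.

Agents carrying a wave satisfy their unforced equations if $(By)_j=Jy_j$. The derivative of $D$ at $y_j$ in the direction $\xi_j$, applied to $Jy_j$, equals $(\kappa I-D(y_j))J\xi_j$. Their variational equation is therefore
$$\dot\xi_j=\kappa J\xi_j+D(y_j)\big((B\xi)_j-J\xi_j\big).\tag{5}$$

*Proof of Proposition 2.* Here $p=2$. Take $m=n$ and $B=(S-\cos\phi\,I)/\sin\phi$. Up to a change of time scale this corresponds to the unweighted cycle, and $\Gamma=g$, so (4) holds. Every wave is a solution.

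Let $\chi_j$ be the coordinates of $\xi_j$ in the basis $(y_j,Jy_j)$. Then (5) becomes
$$\sin\phi\;\dot\chi_j=A(\chi_{j+1}-\chi_j),\qquad A=\mathrm{diag}(1,\kappa)\,e^{\phi J}.$$
The Floquet exponents are $\alpha(e^{\mathrm il\phi}-1)/\sin\phi$ for $l\in\mathbb Z_m$, where
$$\alpha^2-(1+\kappa)\alpha\cos\phi+\kappa=0.$$
Either both roots $\alpha$ are positive, in which case we put $\psi=0$, or they have arguments $\pm\psi$ with $\cos\psi=\cos\phi/\sqrt{1-\delta^2}$.

For $l\ne0$, the extreme arguments of $1-e^{\mathrm il\phi}$ are $\pm(\pi-\phi)/2$. Hence all exponents with $l\ne0$ have negative real part exactly when $\psi<\phi/2$. This means $\cos\phi>\sqrt{1-\delta^2}\cos(\phi/2)$, which is $\delta>\delta_n$. Apply Lemma 2 with $s=2$. ∎

*Proof of Proposition 1.* The case $\kappa=1$ is the cited result, and Proposition 2 covers $p=2$. Let $\kappa\ne1$ and $p\ge3$.

A single wave is now unstable, because its mean can grow perpendicularly to its plane. We stabilize it by negative feedback built from positive weights. The sign comes from a product of projections. Cancelling inputs and products of projections also appear, for another purpose, in Sidorenko & Thunberg (2026, Theorem 1).

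**1) Planes.** Let $\mathcal P$ consist of $\Pi_0=\mathrm{span}(e_1,e_2)$ and its images under the rotations by $\pm\pi/3$ in the coordinate planes $(e_a,e_b)$ with $a\le2<b$. Orient each plane. We have
$$\bigcap_{\Pi\in\mathcal P}\Pi=\{0\},\qquad\bigcap_{\Pi\in\mathcal P}\Pi^\perp=\{0\}.\tag{6}$$
Let $P_\Pi$ be the orthogonal projection onto $\Pi^\perp$, and write $P_0=P_{\Pi_0}$.

Let $P_\pm$ belong to the two rotations in $(e_1,e_b)$. Then $P_0P_-P_+P_0$ multiplies $e_b$ by $\frac12\cdot(-\frac12)\cdot\frac12=-\frac18$ and fixes the other coordinate vectors of $\Pi_0^\perp$. The product of these maps over all $b$ is $-\frac18P_0$. Moreover, the eigenvalues of $P_\Pi P_0P_\Pi$ on $\Pi^\perp$ lie in $\{1,\frac14\}$.

So for each $\Pi\in\mathcal P$ there is a sequence $\Pi_1,\dots,\Pi_\ell$ in $\mathcal P$, with $\Pi_1=\Pi_\ell=\Pi$, such that
$$\mathrm{spec}\big(P_{\Pi_\ell}\cdots P_{\Pi_1}|_{\Pi^\perp}\big)\subset\{-\tfrac18,-\tfrac1{32}\}.\tag{7}$$

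**2) The graph.** The agents are divided into modules of $m$ agents, and each module is assigned a plane.

- For each $\Pi\in\mathcal P$ there is a *ring* with plane $\Pi$.
- Each ring is followed by a *chain* of modules with planes $\Pi_1,\dots,\Pi_\ell$. The last of these is the predecessor of the ring.
- There is one *loop*, a cyclically ordered list of modules with one module for each plane of $\mathcal P$.

The chains supply the feedback. The loop only serves to ensure (4).

Let $\varepsilon=\tan(\phi/2)$, and let $\bar y$ be the mean state of the preceding module. Define $B_0$ by
$$(B_0y)_j=\begin{cases}(y_{j+1}-y_j\cos\phi)/\sin\phi+64\,\varepsilon\bar y&\text{in a ring},\\ \varepsilon c\,(\bar y-y_j)&\text{in a chain},\\ \varepsilon\beta(\bar y-y_j)+\varepsilon\gamma y_j&\text{in the loop}.\end{cases}$$
Here $\gamma=200/\kappa_*$, while $c$ and $\beta/\gamma$ are large constants that depend only on $p$. Outside the rings, the coefficient of $y_j$ is $-c_*<0$, with $c_*=\varepsilon c$ or $c_*=\varepsilon(\beta-\gamma)$.

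For $\mu>0$, obtain $B$ from $B_0$ by adding two inputs of weight $\mu$. Every agent receives the sum of all states. Agent $j$ of each chain or loop module also receives the state of agent $j$ in the ring with the same plane. Then $B$ is irreducible. Scaling by its Perron vector turns it into $\Gamma I-L$ for a strongly connected graph, where $\Gamma$ is the Perron eigenvalue.

We check (4). On vectors with zero mean in each module, the eigenvalues of $B_0$ have nonpositive real part. On vectors that are constant in each module, a ring with its chain has row sums at most $65\varepsilon$, which bounds the real parts of its eigenvalues. The loop has the simple eigenvalue $\varepsilon\gamma$, and its other eigenvalues have negative real part when $\beta/\gamma$ is large. As $\mu\to0$ we thus get $\Gamma\to\varepsilon\gamma$ and $\liminf g\ge\varepsilon(\gamma-65)$. So (4) holds for small $\mu$.

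**3) Periodic solutions.** Give each ring an arbitrary wave. In every other module put $y_j=\mu(c_*I+J)^{-1}y_j^{\rm ring}$, using the ring that feeds it. All means vanish and $(By)_j=Jy_j$ everywhere. This yields a manifold of periodic solutions of dimension $(2p-2)|\mathcal P|$.

Choose one in which every ring moves in its assigned oriented plane. Its directions do not depend on $\mu$, so (5) is continuous in $\mu$ up to $\mu=0$. By Lemma 2, it suffices to show that, with $B=B_0$ in (5), all but $2p-2$ multipliers per ring lie in the open unit disc.

In each module identify the plane with $\mathbb C$, and let $\theta_j$ be the argument of $y_j$. On $\Pi^\perp$ we have $D(y_j)=\kappa I$, and on $\Pi$,
$$D(y_j)z=\tfrac{1+\kappa}2z+\tfrac{1-\kappa}2e^{2\mathrm i\theta_j}\bar z.$$
Expand the planar part of $\xi_j$ as $\sum_l\hat\xi_le^{\mathrm il\theta_j}$. Mode $l$ is coupled only to mode $2-l$ modulo $m$, and the modules interact only through their means.

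Call *central* the normal part $b^\perp$ of the mean and the pair $X=(\hat\xi_0,\overline{\hat\xi_2})\in\mathbb C^2$. The central variables of all modules form a closed system. All other modes evolve as they would in an isolated module:

- Outside the rings they decay. The normal part has exponent $-\kappa c_*$. The planar part satisfies $\dot\chi=-\mathrm{diag}(1,\kappa)(c_*I+J)\chi$, whose matrix has negative trace and positive determinant.
- In a ring, the normal exponents are $\kappa(e^{\mathrm il\phi}-\cos\phi)/\sin\phi$ with $l\ne0$. They are stable except for $l=\pm1$, which accounts for $2(p-2)$ dimensions. If $\delta>\delta_m$, all but two planar exponents are stable, by the previous proof.

It remains to show that the central system is stable.

**4) The central system.** Let $\lambda_l$ be the eigenvalue of a module's own block of $B_0$ on mode $l$. Let $u=u^\perp+u^\parallel$ be the input from the preceding mean. Equation (5) gives
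$$\dot b^\perp=\kappa(\lambda_0b^\perp+u^\perp),$$
$$\dot X=\mathrm i\kappa X+K\begin{pmatrix}(\lambda_0-\mathrm i)X_1+u^\parallel\\(\bar\lambda_2+\mathrm i)X_2\end{pmatrix},\qquad K=\frac12\begin{pmatrix}1+\kappa&1-\kappa\\1-\kappa&1+\kappa\end{pmatrix}.$$
In a ring, $\lambda_0=\varepsilon$ and $\lambda_2=2\mathrm i-3\varepsilon+O(\varepsilon^2)$. Elsewhere $\lambda_0=\lambda_2=-c_*$.

This is an autonomous real linear system whose size depends only on $p$. Its matrix is $M=M_0+\varepsilon M_1+O(\varepsilon^2)$. The matrix $M_0$ vanishes on the $b^\perp$ and acts on $X$ as follows.

- In a ring it is $\mathrm i(\kappa I-K)$, with eigenvalue $0$ on $(1,-1)$ and $\mathrm i(\kappa-1)$ on $(1,1)$.
- Elsewhere it is $\mathrm i(\kappa I-K\,\mathrm{diag}(1,-1))$, with the nonzero eigenvalues $\mathrm i(\kappa\pm\sqrt\kappa)$.

The flow of $M_0$ preserves $W=\sum(|b^\perp|^2/\kappa+X^*K^{-1}X)$, where the sum is over modules. Let $\bar M_1$ be the time average of $e^{-tM_0}M_1e^{tM_0}$. It commutes with $M_0$, so it preserves $\ker M_0$ and $\mathrm{im}\,M_0$. We claim that its eigenvalues have real part at most $-\kappa_*/2$. There are three cases.

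*A ring and its chain, on $\ker M_0$.* The ring mode $(1,-1)$ decouples, because $\Pi_1=\Pi_\ell=\Pi$. Its eigenvalue is $\frac\kappa2(1-3)=-\kappa$. On the normal means, with index $0$ for the ring, $\bar M_1$ acts by
$$\dot b_0=\kappa(b_0+64b_\ell),\qquad \dot b_s=\kappa c\,(P_{\Pi_s}b_{s-1}-b_s).$$
By (7), an eigenvalue $\kappa\lambda$ satisfies either $\lambda=-c$ or
$$(\lambda-1)(1+\lambda/c)^\ell\in\{-8,-2\}.$$
Roots with $\mathrm{Re}\,\lambda\ge-1/2$ stay bounded as $c\to\infty$, so they could only accumulate at $-7$ or $-1$. Hence there are none for large $c$.

*A ring and its chain, on $\mathrm{im}\,M_0$.* The link from the ring to the first chain module is complex linear, since the two have the same oriented plane. It averages to zero because $\kappa-1\ne\kappa\pm\sqrt\kappa$. So $\bar M_1$ is block triangular. The ring block has eigenvalue $\frac12(1-3)=-1$. A chain block is the average of $-cK$, along which $\frac12\dot W\le-c\kappa_*W$.

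*The loop.* Let $z$ collect its central variables, and let $b_s\in\mathbb R^p$ be the full mean of module $s$. Along $M_1$,
$$\tfrac12\dot W=\gamma|z|^2-\beta\sum_s\big(\tfrac12|b_s-b_{s-1}|^2+|X_{s,2}|^2\big).$$
On $\ker M_0$ each $b_s$ is normal to its plane, and on $\mathrm{im}\,M_0$ each $b_s$ lies in its plane. By (6), the sum is positive definite on each of these two subspaces. For large $\beta/\gamma$ we get $\frac12\dot W\le-|z|^2\le-\kappa_*W$ on both, and averaging preserves $\frac12\dot W\le-\kappa_*W$. This proves the claim.

Let $\omega$ be the smallest distance between distinct eigenvalues of the real matrix $M_0$. There is a $Y$ with $M_0Y-YM_0=\bar M_1-M_1$ and $\|Y\|\le C/\omega$. Then, for small $\varepsilon/\omega$,
$$(I+\varepsilon Y)^{-1}M(I+\varepsilon Y)=M_0+\varepsilon\bar M_1+O(\varepsilon^2/\omega).$$
The quadratic form $\int_0^\infty W(e^{t\bar M_1}z)\,dt$ is conserved by $M_0$ and has derivative $-W$ along $\bar M_1$. It is therefore a strict Lyapunov function when $\varepsilon/\omega$ is small. Choose $m$ so large that this holds and $\delta>\delta_m$, and then choose $\mu$ small. Lemma 2 gives failure on an open set.

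For $\kappa\in[1/2,2]$ we have $\omega\ge0.4|\kappa-1|$. The other constants are then uniform, since $\bar M_1$ is bounded, has fixed size, and has spectrum in $\mathrm{Re}\,\lambda\le-1/4$. Thus $m=O(1/|\kappa-1|)$ suffices. The number of modules depends only on $p$. ∎

*Proof of Proposition 3 (1).* We prove by induction on $k$ that almost every solution converges exponentially to the state of the leader, agent 1. By Fubini's theorem, we may fix an exponentially convergent primed trajectory and consider (2) and (3). The leader's $x_1$ and $y_1\ne0$ are constant.

**1) Solutions that exist forever converge.** Let $L_0$ be $L$ without its first row and column. Then $-L_0$ is Hurwitz.

We need a numerical range version of the eigenvalue bound of Dmitriev & Dynkin (1946); compare Qiu et al. (2022). Temporarily add edges from the leader to all other agents, and let $\nu>0$ be a left null vector of the new Laplacian. The flow $\nu_ia_{ij}$ is balanced at each node, so it is a positive combination of directed cycles of length at most $n$. On each such cycle $I-S$ is normal, with spectrum in the sector $|\arg z|\le\pi/2-\pi/n$. So $\sum_{i,j}\nu_ia_{ij}\bar z_i(z_i-z_j)$ lies in that sector. Taking $z_1=0$, we obtain in the $\nu$-weighted norm
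$$\|s(sI+L_0)^{-1}\|\le1/\sin(\pi/n)\qquad(\mathrm{Re}\,s\ge0).\tag{8}$$
If $L_0$ is symmetric, the bound is 1 in the ordinary norm. Under either hypothesis, $\delta$ times the bound is less than 1. We use the corresponding norm.

Let $e_i=y_i-y_1$. Write $D^{-1}=\tau(I+\Theta)$ with $\tau=(1+1/\kappa)/2$, where $\Theta$ is block diagonal and $\|\Theta\|\le\delta$. Then $v=\tau\dot e$ satisfies
$$v=-L_0e+u,\qquad u=f-\Theta v.$$
By (8), the stable linear system from $u$ to $\delta v$ has $H^\infty$ norm less than 1. The strict bounded real lemma (Zhou et al. 1996) gives a positive definite quadratic form $W(e)$ and a $c_0>0$ with
$$\dot W\le-c_0|e|^2+|u|^2-\delta^2|v|^2\le-\tfrac{c_0}2|e|^2+C|f|^2.$$
The differences $x_i-x_1$ obey a stable linear equation forced by $h$. Together with the bound in (3), this shows that solutions are bounded while they exist, uniformly for bounded initial data. If they exist for all time, they converge exponentially to $(x_1,y_1)$.

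**2) Almost every solution exists forever.** Velocities are bounded, so a solution can end only by some $y_i$ reaching zero. We exclude this by a volume argument in the manner of Aizenman (1978). For a constant vector $v$ and $\alpha=(\kappa-1)(p-1)$,
$$\mathrm{div}\big(|y|^\alpha D(y)v\big)=\big(\alpha+(1-\kappa)(p-1)\big)|y|^{\alpha-2}y^Tv=0.$$
In (2) we have $\dot y_i=D(y_i)v_i-L_{ii}y_i$ with $v_i$ independent of $y_i$, and $\dot x$ is linear. So the divergence of (2) with respect to the measure $\prod_i|y_i|^\alpha\,dy\,dx$ depends only on time. On $[0,T]$ the flow changes this measure by a bounded factor.

Consider initial points in a bounded set whose solutions end before $T$, and let $\varrho>0$. Each of these solutions has $|y_i|\le C\varrho$ for some $i$ at one of the times $0,\varrho,2\varrho,\dots$ below $T$. The bounded set of such states has measure $O(\varrho^{\alpha+p})$. The initial points therefore have measure $O(\varrho^{\alpha+p-1})=O(\varrho^{\kappa(p-1)})$. Let $\varrho\to0$. ∎

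*Proof of Proposition 3 (2).* Put $m=n-1$ agents on a directed cycle with weights $m^2$, and join each of them to the leader with weight 1. We show that $B=-L$ is trapping when
$$\varepsilon=\frac1{m|\kappa-1|}$$
is below an absolute constant. Note that $\varepsilon\ge1/m$. Lemma 2 with $\Gamma=0$ then gives failure on an open set. Its proof also bounds $|Lx|$, $|y_i|$ and $1/|y_i|$. Since the leader's $x_i$ is constant, this bounds $R_i$ and $R_i^{-1}$.

Identify $\mathbb R^2$ with $\mathbb C$ and place the leader at 1. On the cycle write $y_j=r_je^{\mathrm i\theta_j}$ with $\theta_{j+m}=\theta_j+2\pi$. Let $\langle\cdot\rangle$ be the average over $j$, and put
$$\nabla=m(S-I),\quad\Delta=m^2(S-2I+S^{-1}),\quad u=\nabla\theta,\quad G=\langle u^2\rangle,\quad H=\langle\cos\theta\rangle.$$
Define a scalar $\rho(t)$, an energy $\mathcal E$ and a sequence $\Psi$ by
$$\dot\rho=H-(1+\tfrac12G)\rho,\qquad \mathcal E=\tfrac12(1+\tfrac12G)\rho^2-\rho H,\qquad\Psi=\tfrac12\Delta\theta-\frac{\sin\theta}\rho.$$
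Summation by parts gives
$$\dot{\mathcal E}=-\dot\rho^2-\rho^2\langle\Psi\dot\theta\rangle.\tag{9}$$

**1) An energy level without critical points.** Fix a smooth $\theta^0$ with $\theta^0(s+1)=\theta^0(s)+2\pi$ and $\int_0^1\cos\theta^0>0$. Take $y_j^0=\rho^0e^{\mathrm i\theta^0(j/m)}$ and $\rho(0)=\rho^0$, with $\rho^0>0$ small. Then there is $e_0\in(0,1/750)$ such that $\mathcal E(0)<-2e_0$ for all large $m$. For $\rho>0$, the inequality $\mathcal E\le-e_0$ implies
$$e_0\le\rho\le2,\qquad G\le4/e_0.$$

We claim that $\dot\rho^2+\langle\Psi^2\rangle$ has a positive lower bound on the level $\mathcal E=-e_0$, uniformly for large $m$. Otherwise it tends to zero along a sequence with $m\to\infty$. Then $\langle(\Delta\theta)^2\rangle$ is bounded. Along a subsequence, $\rho$ converges, and $u$ and $\theta$ (up to multiples of $2\pi$) converge uniformly. The limit winds once around the circle and satisfies
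$$\rho\theta''=2\sin\theta,\qquad H=(1+\tfrac12G)\rho,\qquad e_0=\tfrac12\rho H.$$

The first integral $\mathcal I=\frac14\rho\theta'^2+\cos\theta$ exceeds 1, since the nonconstant solution $\theta$ passes through $2\pi\mathbb Z$. Averaging gives $\mathcal I=\frac14\rho G+H\le\frac32H$. Hence $H>2/3$ and $0<\theta'\le\sqrt{10/\rho}$, so $G\le2\pi\sqrt{10/\rho}$. It follows that $2/3<\rho+\pi\sqrt{10\rho}$, which forces $\rho>1/250$. Then $e_0>1/750$, a contradiction.

**2) The amplitudes follow $\rho$.** Let $\Lambda$ be a constant to be fixed below. Consider the maximal time interval on which
$$\mathcal E\le-e_0,\qquad|r-\rho|\le e_0/2,\qquad|\nabla r|\le1,\qquad|u|\le\Lambda.\tag{10}$$
The constants in $O(\cdot)$ may depend on $\Lambda$, but not on $m$, $\kappa$ or $t$. Choose $\eta_0$, depending on $m$, so small that its effect on the equations below and on the initial values in (10) is $O(1/m)$. Taylor expansion of (1) gives
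$$\dot r=m\nabla r-(1+\tfrac12u^2)r+\cos\theta+O(\varepsilon),$$
$$\dot\theta=\kappa m\nabla\theta+\varphi,\qquad\varphi=\kappa\,\frac{u\nabla r-\sin\theta}r+O(\varepsilon).$$

Let $\mathcal T=\frac d{dt}-\kappa m\nabla$ and $A=\langle(\nabla u)^2\rangle$. Then $\mathcal T\cos\theta=O(1)$ and
$$\mathcal T(u^2)=2\nabla(u\varphi)-2(S\varphi)\nabla u-\kappa(\nabla u)^2.\tag{11}$$
Averaging gives $\dot G\le O(1)-\kappa A/2$. So the integral of $A$ over any time interval of length at most 1 is $O(1)$.

Let $\Phi$ be the periodic sequence of mean zero with
$$\nabla\Phi=F:=\cos\theta-H-\tfrac12\rho(u^2-G).$$
Every sequence $z$ of mean zero satisfies $\max|z|\le\langle|\nabla z|\rangle$. Hence $\Phi=O(1)$. Apply the same inequality to $\mathcal T\Phi+\rho(u\varphi-\langle u\varphi\rangle)$ and use (11). This gives $\mathcal T\Phi=O(1+A)$, and so
$$\big(\tfrac d{dt}-m\nabla\big)\Phi=(\kappa-1)mF+O(1+A).$$
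This is where the gain error is used. The sequence $z=r-\rho-\Phi/((\kappa-1)m)$ satisfies
$$\dot z=m\nabla z-(1+\tfrac12u^2)z+O(\varepsilon(1+A)).$$
The maximum principle and the integral bound on $A$ give $z=O(\varepsilon)$. Hence $r-\rho=O(\varepsilon)$.

**3) The bounds (10) persist.** The operator $e^{tm\nabla}$ is an average with Poisson weights of mean $m^2t$. If $Y$ has that distribution, then in the maximum norm
$$\|e^{tm\nabla}\|\le1,\qquad\|\nabla e^{tm\nabla}\|\le m\,\mathbb E\Big|\frac Y{m^2t}-1\Big|\le t^{-1/2}.$$
We have $(\frac d{dt}-m\nabla)(r-\rho)=O(1)$. Variation of constants over the preceding time $\varepsilon$, or from time 0 if $t<\varepsilon$, gives $\nabla r=O(\sqrt\varepsilon)$.

Thus $|\varphi|\le5/e_0$ for small $\varepsilon$. The oscillation of $\theta_j-2\pi j/m$ is at most $\sqrt G\le2/\sqrt{e_0}$. Variation of constants over the preceding unit of time, or from time 0, now gives $|u|\le\Lambda_0$, where $\Lambda_0$ depends only on $e_0$ and $\theta^0$. Fix $\Lambda=\Lambda_0+1$. For small $\varepsilon$, the last three inequalities in (10) stay strict.

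Finally,
$$\dot\theta_j=\tfrac12\kappa m^2(\theta_{j+1}-\theta_{j-1})+\kappa\Psi_j+O(\sqrt\varepsilon).$$
The first term contributes $O(1/m)$ to (9). Indeed, $\sum_j(\Delta\theta)_j(\theta_{j+1}-\theta_{j-1})$ telescopes to zero. Also, $\frac12\sum_j\sin\theta_j\,(\theta_{j+1}-\theta_{j-1})$ is a trapezoidal sum for the integral of the sine over a period, so it is $O(m^{-2})$. Therefore
$$\dot{\mathcal E}\le-\dot\rho^2-\tfrac12\kappa\rho^2\langle\Psi^2\rangle+O(\varepsilon).$$
By 1), this is negative on the level $\mathcal E=-e_0$ when $\varepsilon$ is small.

So (10) holds for all time. The amplitudes stay in a compact subset of $(0,\infty)$, and the angles wind once around the circle in steps of size at most $\Lambda/m$. Hence $-L$ is trapping. ∎

**Remark 1.** The threshold in Proposition 2 is exact for the wave used in its proof. If $\delta<\delta_n$, that wave has an exponent with positive real part.

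**Remark 2.** In the constructions for Propositions 1 and 2, the last diagonal entries of the $R_i$ tend to zero. Proposition 3 (2) shows that failure can also occur without any degeneration of the auxiliary variables.

## 6 Illustrative example

Let $d=3$ and $k=2$, take the unweighted directed cycle, and put $\phi=2\pi/n$. Let $J$ be the standard quarter turn of $\mathbb R^2$. For every $\kappa$,
$$Q_j(t)=\begin{bmatrix}1&0\\0&e^{(j\phi+\kappa t\sin\phi)J}\end{bmatrix},\qquad R_j(t)=\begin{bmatrix}1&0\\0&e^{-(1-\cos\phi)t}\end{bmatrix}$$
solves the closed loop. The agents agree on their first axis and spin around it at a constant rate, equally spaced. For $\kappa=1$ this motion belongs to the exceptional set of measure zero.

Suppose the actuators are ten percent too strong, so that $\kappa=1.1$ and $\delta=1/21\approx0.04762$. The sequence $\delta_n$ decreases, with $\delta_{114}\approx0.04772$ and $\delta_{115}\approx0.04730$. For $n\ge115$, no solution that starts close enough to this motion synchronizes. With the same actuators, Proposition 3 guarantees almost global synchronization on every graph that satisfies Assumption 1, has a leader, and has at most 65 nodes.

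## 7 Conclusions

We studied the QR-factorization controller under a common actuator gain error. Synchronization remains locally exponentially stable for every positive gain. Almost global synchronization on all quasi-strongly connected graphs requires the gain to be exact, in every dimension and for every number of columns $k\le d-1$. For whole rotations in networks with a leader, the worst-case tolerance is of order exactly $1/n$.

Two cases are not settled. We have not proved a positive margin for graphs without a leader. With a leader and $k<d-1$, we have not shown that the order $1/n$ is sharp.
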